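# Gradient Flow Alone Learns Nonlinear Features In Context: Global Convergence on the Joint MLP–Attention Landscape

Claude

*Autonomous unpublished manuscript*

## Abstract

A Transformer made of a mean-field MLP and a linear attention layer is known to have a benign loss landscape once attention is optimized out. Whether training reaches the global minimum has remained open, since existing guarantees modify the dynamics and impose hypotheses on the trajectory. We prove that plain gradient flow reaches it when the query–key matrix is symmetric and initialized positive definite. Both layers are trained jointly at finite width $N$, with no injected noise, resampling or separation of timescales. The result covers every finite prompt length for normalized features, and unnormalized features for infinite prompts with an arbitrarily small ridge penalty. The first-layer weights are heavy-tailed for continuous inputs, and Gaussian with large constant variance for a finite vocabulary. With high probability the loss stays on a plateau until time $c\log N$, passes its last saddle by time $(\log N)^{1+\epsilon}$, and is then within $t^{-1+\epsilon}$ of the optimum up to polynomial times. The sign condition is necessary: the signature of the query–key matrix is conserved, and the number of its positive eigenvalues limits the number of features the model can use.

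## 1 Introduction

A pretrained Transformer can solve a new regression problem from the examples in its prompt. For a single attention layer and linear tasks, it is well understood how gradient training produces this *in-context learning* (ICL) ability (Garg et al., 2022; Ahn et al., 2023; Zhang et al., 2024). Nonlinear tasks require more. An MLP must first find a representation in which the tasks are linear, and attention must then regress on it (Guo et al., 2024).

Kim and Suzuki (2024) introduced the basic model for this process, a mean-field MLP followed by linear attention. Its loss is nonconvex even as a function of the distribution of neurons. They proved that, with infinite prompts and infinitely fast attention, every critical point is a global minimum or a strict saddle.

This does not yet show that training succeeds. Their rates use a birth–death mechanism, a lower bound on the feature covariance along the flow, and a lower bound on the unstable component of the gradient at each saddle. Their almost-sure avoidance of saddles is formal and concerns flows that converge. They conjectured that random perturbations would give efficient escape, and later work has followed that route (Yamamoto et al., 2025; Lascu and Suzuki, 2026). The question for the training algorithm itself remains:

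> *Does unmodified gradient flow from a random initialization train an MLP–attention Transformer to the global optimum?*

We answer it affirmatively for symmetric attention, under the data and initialization assumptions of Section 2. Our contributions are as follows.

- We prove **global convergence with no hypothesis on the trajectory**, for joint training at finite width in the mean-field scaling. The number of learned features need not match the number of true features, and no eigengap is required.
- We determine the **time to escape all saddles**, up to an arbitrarily small loss in the exponent. It lies between $c\log N$ and $(\log N)^{1+\epsilon}$. The only randomness used is that of the initialization.
- We identify an **obstruction that the two-timescale limit hides**. The joint landscape has spurious minima, and a conservation law fixes the signature of the attention matrix. If the model has no spare features, training succeeds if and only if this matrix starts positive definite.
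- We develop **estimates that replace the usual hypotheses** of nonconvex mean-field analysis. They bound the length of the trajectory and show that the neuron-wise part of the Hessian is negligible on long plateaus.

To our knowledge, this is the first global convergence theorem for unmodified training of this architecture. Sections 3–5 give the argument, and Appendices A–D contain the proofs for Sections 2–5.

### 1.1 Related Works

**In-context learning.** Guo et al. (2024) construct Transformers that regress over a representation, and Kim et al. (2024) bound the risk of empirical risk minimizers. Oko et al. (2024) analyze a layerwise algorithm for single-index tasks in which the MLP takes one gradient step. We follow the entire joint dynamics.

**Mean-field dynamics.** For convex losses, the noiseless theory shows that the flow is optimal *if* it converges (Chizat and Bach, 2018; Petit et al., 2026). These works also use the step-function limit of saturated sigmoids. Convergence results for mean-field Transformers assume a small initial loss (Barboni et al., 2026), or Langevin noise and a convex risk (Herty and Liu, 2026).

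For nonconvex functionals, Yamamoto et al. (2025) and Lascu and Suzuki (2026) inject Hessian-guided perturbations. Both assume that the gradient norm controls the neuron-wise, or multiplication, part of the Hessian. Kawata et al. (2026) approximate the perturbed flow by particles under conditions on the curvature along the path.

**Saddle points and conservation laws.** Gradient descent almost surely avoids strict saddles (Lee et al., 2019), but may need time exponential in their number (Du et al., 2017). Jin et al. (2017) couple two trajectories to show that the set of points stuck near a saddle is thin. We use their idea with the initialization in place of the perturbation. Conserved differences of Gram matrices are classical (Du et al., 2018; Marcotte et al., 2025), and Min et al. (2021) use them to keep a layer nondegenerate.

## 2 In-Context Feature Learning at Finite Width

**Notation.** Inputs are $x=(\bar x,1)\in\mathbb R^d$ with $d\ge2$ and $\|\bar x\|\le1$. Their law is $\mathcal D$, and $\mathcal H=L^2(\mathcal D)$. We identify elements of $\mathcal H^k$ with operators $\mathbb R^k\to\mathcal H$. Norms are Euclidean, $L^2$ or Hilbert–Schmidt, except that derivatives and operators on parameter space carry the operator norm. Constants $C,c>0$ may depend on all fixed data, but not on the width or on time.

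### 2.1 Setup: Prompts and Transformer

Let $f^\circ=(f^\circ_1,\dots,f^\circ_r)$ be linearly independent features in $\mathcal H$. Write $V$ for their span and $\Pi$ for the orthogonal projection onto $V$. A task is $v^\top f^\circ$ with $\mathbb E[vv^\top]=I_r$. The task covariance is
$$K=\sum_{i=1}^r f_i^\circ\otimes f_i^\circ=\sum_{i=1}^r\lambda_i\,\phi_i\otimes\phi_i,\qquad \lambda_1\ge\dots\ge\lambda_r>\lambda_{r+1}:=0,$$
with orthonormal $\phi_i$. A prompt has i.i.d. inputs $x_1,\dots,x_n,x_{\rm qr}$, independent of $v$, and labels $y_i=v^\top f^\circ(x_i)+\varepsilon_i$. Given the inputs, the noise variables are centered and independent of each other and of $v$. They may vanish.

The Transformer of Kim and Suzuki (2024), at width $N$ with $k$ features, computes
$$h(x)=\frac1N\sum_{j=1}^Na_j\sigma(w_j^\top x),\qquad \kappa(x,x')=h(x)^\top Wh(x'),\qquad \hat y=\frac1n\sum_{i=1}^ny_i\,\kappa(x_i,x_{\rm qr}).$$
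Here $a_j\in\mathbb R^k$ and $w_j\in\mathbb R^d$. The activation $\sigma\in C^3$ increases from $0$ to $1$ and has three bounded derivatives. We write $\sigma_w=\sigma(w^\top\cdot)$ and let $H$ be $h$ viewed as an operator, so that $\kappa=HWH^*$.

We study the loss
$$L=\Phi(\kappa):=\tfrac12\operatorname{tr}K-\operatorname{tr}(K\kappa)+\tfrac12\operatorname{tr}(\kappa^*A\kappa),\qquad A=\vartheta K+\beta I,\tag{1}$$
for any $\vartheta\in[0,1]$ and $\beta>0$. It includes two cases.

- **Finite prompts.** Suppose that $\mathbb E[y_i^2\mid x_1,\dots,x_n,x_{\rm qr}]$ is a constant $\bar\sigma^2$. This holds for normalized features with constant noise variance; normalized features are used in the experiments of Guo et al. (2024). Then $\frac12\mathbb E(v^\top f^\circ(x_{\rm qr})-\hat y)^2$ equals (1) with $\vartheta=1-1/n$ and $\beta=\bar\sigma^2/n$, for every $n\ge1$.
- **Infinite prompts.** For any $f^\circ$, the choice $\vartheta=1$ gives the loss $\mathcal L_{\rm TF}$ of Kim and Suzuki plus the ridge penalty $\frac\beta2\|\kappa\|^2$ on attention scores.

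Define
$$\omega(\lambda)=\frac{\lambda}{\vartheta\lambda+\beta},\qquad \mu_i=\lambda_i\,\omega(\lambda_i),\qquad L_p^*=\tfrac12\operatorname{tr}K-\tfrac12\sum_{i\le p\wedge r}\mu_i .$$

**Lemma 2.1.** *The minimum of (1) over all $h\in\mathcal H^k$ and all $W\in\mathbb R^{k\times k}$ is $L_k^*$, and it is attained with $W=I$. If $p=k\wedge r$ and $\lambda_p>\lambda_{p+1}$, which is automatic when $k\ge r$, then*
$$\sum_{i\le p}\operatorname{dist}\big(\phi_i,\operatorname{span}(h_1,\dots,h_k)\big)^2\le\frac{2(L-L_k^*)}{\mu_p-\mu_{p+1}}.$$

Thus minimizing $L$ recovers the true features, or their top $k$ principal components, with no bias from $\beta$.

### 2.2 Dynamics and Initialization

We take $W$ symmetric. By Lemma 2.1 this does not change the optimum. The parameter $z=((a_j,w_j)_{j\le N},W)$ follows the gradient flow $\dot z=-\nabla L(z)$ for the mean-field metric
$$\|z\|^2=\frac1N\sum_j\big(\|a_j\|^2+\|w_j\|^2\big)+\eta^{-1}\|W\|^2,$$
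where $\eta>0$ is a fixed attention learning rate. The loss is $C^3$ and bounded below, so the flow exists for all time. We write $L(t)=L(z_t)$.

**Assumption 1.** The neurons are i.i.d. The weights $a_j\sim\mathcal N(0,s_a^2I_k)$ and $w_j\sim\mathcal N(0,\tau_j^2I_d)$ are independent, where $s_a>0$ and the possibly random scale satisfies $\mathbb E\tau_j^{-2}<\infty$. Independently, $W_0=\bar W+N^{-1/2}\Xi$, where $\Xi$ is standard Gaussian in the space of symmetric matrices. The symmetric matrix $\bar W$ satisfies $2\bar W^2\succ\eta s_a^2I$.

The default choice $\bar W=I$, $\eta=s_a=1$ is admissible.

**Assumption 2** (with parameter $\alpha>0$). One of the following holds.

- **(A) Continuous inputs.** The vector $\bar x$ has a bounded density, and each $f_i^\circ$ extends to a function in the Sobolev space $H^{d/2}(\mathbb R^{d-1})$. The activation satisfies $|\sigma(b)-\mathbf 1_{b>0}|\le C/|b|$. For some $\gamma>0$, we have $\mathbb P(\tau_j\ge R)\ge\gamma R^{-\alpha}$ for all $R\ge1$.
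- **(B) Finite vocabulary.** The law $\mathcal D$ has finite support $\mathscr X$, the features are arbitrary, and $\sigma$ is the Gaussian distribution function. The scale is a constant $\tau$ with $\tau^2\ge C_{\mathscr X}/\alpha$. The constant $C_{\mathscr X}$ depends only on $\mathscr X$ and is given in Appendix C.1.

Case (A) includes the logistic sigmoid. The weight $\gamma$ can be arbitrarily small, so the initial law of a neuron can be arbitrarily close to a standard Gaussian in total variation. In neither case does this law depend on $N$.

### 2.3 Main Result

**Theorem 2.2** (global convergence). *There is an absolute constant $c_0>0$ with the following property. Let $\epsilon\in(0,1]$ and $\nu=\min\{1/(d+1),\,2^{-r-4}\epsilon\}$. Suppose that Assumptions 1 and 2 hold with $\alpha\le c_0\nu$. Then for all sufficiently large $N$, the following hold with probability at least $1-1/N$.*

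*(i) If $\bar W\succ0$, then*
$$L(t)-L_k^*\le t^{-1+\epsilon}\qquad\text{for all }t\in\big[(\log N)^{1+\epsilon},\,N^{1/30}\big].$$
*In particular, $L(t)-L_k^*\le N^{-(1-\epsilon)/30}$ at all later times.*

*(ii) For $t\le c\log N$, we have $L(t)\ge\frac12\operatorname{tr}K-N^{-1/2}$.*

*(iii) If $\bar W$ has exactly $p$ positive eigenvalues, then $L(t)\ge L_p^*$ for all $t\ge0$.*

The zero predictor has loss $\frac12\operatorname{tr}K$. Hence ICL emerges between times $c\log N$ and $(\log N)^{1+\epsilon}$. When $k\le r$, which includes the well-specified case, parts (i) and (iii) show that training succeeds if and only if $\bar W\succ0$.

## 3 The Joint Attention Landscape

### 3.1 A Law of Inertia

Put $G=K-\frac12(A\kappa+\kappa A)$ and $g=-\nabla_HL=2GHW\in\mathcal H^k$. The flow reads
$$\dot a_j=g^*\sigma_{w_j},\qquad \dot w_j=\mathbb E_x\big[a_j^\top g(x)\,\sigma'(w_j^\top x)\,x\big],\qquad \dot W=\eta H^*GH.\tag{2}$$
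Let $M=\frac1N\sum_ja_ja_j^\top$ and $m=\operatorname{tr}M$.

**Proposition 3.1.** *The matrix $2W^2-\eta M$ is constant along the flow. If it is positive definite, then the eigenvalues of $W_t$ stay bounded away from zero and the signature of $W_t$ is constant. Whenever $W$ has $p$ positive eigenvalues, $L\ge L_p^*$.*

In particular, $H=0$, $W=-I$ is a spurious local minimum. It remains one among nonsymmetric $W$, since $\operatorname{tr}(K\kappa)\le0$ nearby. Optimizing out $W$ removes such points. The role of the sign is consistent with the empirical benefit of initializing the query–key product near the identity (Trockman and Kolter, 2023).

### 3.2 Error Bounds and Strict Saddles

For $W\succ0$, set $U=HW^{1/2}$. Then $L=\Psi(U):=\Phi(UU^*)$ and $\nabla\Psi(U)=-2GU$. Define
$$\delta(U)=\|\Pi\nabla\Psi(U)\|,\qquad q(U)=\Psi(U)-\Psi(\Pi U).$$
The first quantity measures the part of the gradient that we will be able to control. The second is the cost of the components of $U$ outside the true feature space.

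Let $\mathcal Z\subset V^k$ be the set of operators $\omega(K)^{1/2}O$, where $O:\mathbb R^k\to V$ is a partial isometry and $P=OO^*$ commutes with $K$. Let $\mathcal C=\Psi(\mathcal Z)$.

**Theorem 3.2.** *The points of $\mathcal Z$ are critical for $\Psi$, and $\mathcal C$ has at most $2^r$ elements, the least of which is $L_k^*$. Moreover $q\ge0$, and on every bounded subset of $\mathcal H^k$ the following hold.*

*(i) $\langle\nabla\Psi(U),U\rangle\ge2q-C\delta$ and $\|\nabla\Psi(U)\|\le\delta+C\sqrt q$.*

*(ii) For each $U$ there is $Y_*\in\mathcal Z$ with*
$$\|U-Y_*\|\le C(\delta+q^{1/4}),\qquad |\Psi(U)-\Psi(Y_*)-q|\le C(\delta^2+q^{3/2}).$$
*In particular, $\operatorname{dist}(\Psi(U),\mathcal C)\le C(\delta+q)$.*

*(iii) If $Y_*\in\mathcal Z$ and $\Psi(Y_*)>L_k^*$, then the negative spectral subspace of $\nabla^2\Psi(Y_*)$ is nonzero and contained in $V^k$. All negative eigenvalues are at most $-c$.*

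Part (iii) is the familiar geometry of low-rank problems (Baldi and Hornik, 1989; Ge et al., 2017). Parts (i) and (ii) will let us follow the flow while controlling only finitely many components of $\nabla\Psi$.

**Remark 3.3.** The condition $\beta>0$ matters. Take $\beta=0$ and $\vartheta=k=r=\lambda_1=1$. Then $\Psi(U)=\frac12+\frac12\langle\phi_1,U\rangle^2(\|U\|^2-2)$, so every $U\perp\phi_1$ with $\|U\|^2>2$ is a spurious local minimum. The sampling variance of a finite prompt removes these minima.

## 4 Gradient Flow Stays Near Critical Levels

Let $\mathcal G$ be the set of initializations satisfying
$$\max_j\|a_j\|\le C\sqrt{\log N},\qquad \|M-s_a^2I\|+\|W-\bar W\|+\|H\|\le N^{-1/3}.$$
Given the $w_j$, the function $H$ is initially Gaussian with $\mathbb E\|H\|^2\le ks_a^2/N$. Standard Gaussian and chi-square tail bounds give $\mathbb P(\mathcal G)\ge1-N^{-3}$ for a suitable $C$ and large $N$.

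In Sections 4 and 5 we assume $\bar W\succ0$ and work up to a horizon $T\in[\log N,N^{1/30}]$. We write $X\lesssim Y$ if $X\le T^{C_0\alpha}Y$ for an *absolute* constant $C_0$ and all large $N$, uniformly in $T$ and in the initializations considered. Problem constants and $\log T$ are $\lesssim1$. The proof chains a fixed number of such estimates. We may therefore choose $c_0\le1/2000$ so that every hidden factor is at most $T^{\nu/100}$.

### 4.1 Saturated Neurons Replace Birth–Death

Equip $\mathbb R^N$ with the norm $\|b\|^2=\frac1N\sum_jb_j^2$. For $b\in\mathbb R^N$ and $\psi\in\mathcal H$, define
$$S_tb=\frac1N\sum_jb_j\sigma_{w_j(t)},\qquad [\psi]_t=\|S_t^*\psi\|+T^{-5}\|\psi\|.$$
Let $\mathcal G_T\subset\mathcal G$ be the set of initializations such that, for all $t\le T$, $\psi\in\mathcal H$ and $\rho\in(0,1]$,
$$\|\Pi\psi\|\le T^{8\alpha}[\psi]_t,\tag{3}$$
$$\sup_w|\langle\psi,\sigma_w\rangle|\le T^{8\alpha}\big(\rho^{1/2}\|\psi\|+\rho^{-(d-1)/2}[\psi]_t\big).\tag{4}$$

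**Proposition 4.1.** $\mathbb P(\mathcal G_T)\ge1-N^{-2}$.

A fraction of at least $cT^{-15\alpha}$ of the neurons starts so deep in saturation that their activations barely change before time $T$. These neurons give (3) and (4), whatever the others do. As in Kim and Suzuki (2024), we then bound the speed from below by the output-layer gradient, $\|\dot z\|\ge\|S_t^*g\|$. No neuron needs to be resampled.

### 4.2 The Trajectory Is Short

Energy dissipation alone allows the parameters to travel a distance of order $\sqrt T$. The next result reduces this to $T^{O(\alpha)}$. Write $\delta_t=\delta(U_t)$, $q_t=q(U_t)$ and
$$\Delta_t=\operatorname{dist}(L(t),\mathcal C),\qquad \bar a_t=1+\max_{s\le t}\max_j\|a_j(s)\|.$$

**Proposition 4.2.** *For every $z_0\in\mathcal G_T$,*
$$\int_0^T\big(\|\dot z_t\|+\delta_t+q_t+\Delta_t\big)\,dt+\sup_{t\le T}\big(m_t+\|W_t\|\big)\lesssim1.\tag{5}$$
*Moreover, for $1\le t\le T$,*
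$$\int_0^t\|\nabla\Psi(U_s)\|\,ds\lesssim\sqrt t,\qquad \bar a_t\lesssim\sqrt{\log N}+t^{\frac12-\frac1{2d}}.\tag{6}$$

The exponent in the last bound is strictly below $\frac12$, which is essential in the next section.

## 5 Escaping from Saddle Points Without Perturbations

We now also assume $\log N\le T^{1-2\nu}$. Let $\ell(t)$ be the element of $\mathcal C$ nearest to $L(t)$, taking the smaller one in a tie. This function is nonincreasing. Define the set of *stalled* initializations
$$\mathcal S_T=\big\{z_0\in\mathcal G_T:\ \ell(T^{1-\nu})=\ell(T)>L_k^*\big\},$$
and put
$$t_1=2T^{1-\nu},\qquad t_2=T/4,\qquad \Lambda=T^{-17\alpha}.$$

### 5.1 Curvature on a Plateau

With $J=DU(z)$, the Hessian splits as
$$\nabla^2L=B+\langle\nabla\Psi,D^2U\rangle,\qquad B=J^*\,\nabla^2\Psi(U)\,J.\tag{7}$$
The second term contains the neuron-wise part of the Hessian. Its norm is $\lesssim\bar a_t\|\nabla\Psi\|$, so a single large neuron could make it dominate. This does not happen on a stalled trajectory.

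**Proposition 5.1.** *For $z_0\in\mathcal S_T$ and $t\in[t_1,t_2]$,*
$$\|\nabla\Psi(U_t)\|+\|\dot z_t\|\lesssim t^{-1/2},\qquad \bar a_t\lesssim T^{-\nu/2}t^{1/2}.\tag{8}$$
*The operator $B_t=B(z_t)$ has an eigenvalue below $-3\Lambda$ and none in $[-3\Lambda,-\Lambda]$.*

The parameters need not settle on a plateau, and the unstable directions may rotate. The spectral gap nevertheless gives an invariant cone.

**Proposition 5.2.** *Let $z_0,z_0'\in\mathcal S_T$ and $\xi_t=z_t'-z_t$. If $0<\|\xi_{t_1}\|\le1/T$ and $\langle\xi_{t_1},B(z_{t_1})\xi_{t_1}\rangle\le-2\Lambda\|\xi_{t_1}\|^2$, then $\|\xi_{t_1}\|\le e^{-\Lambda T/8}$.*

### 5.2 The Stalled Set Is Thin

By time $t_1$, the flow can contract distances by a factor of at most $\exp(T^{1-\nu+O(\alpha)})$. Stalling requires the far greater precision $\exp(-T^{1-O(\alpha)})$. The randomness that survives from the initialization is therefore enough at every saddle.

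**Theorem 5.3.** $\mathbb P(\mathcal S_T)\le N^{-2}$.

### 5.3 Global Convergence

*Proof of Theorem 2.2(i).* Set $T_0=(\log N)^{(1-\nu)/(1-2\nu)}$ and $T_i=T_{i-1}^{1/(1-\nu)}$ for $1\le i\le2^r$. Each $T_i$ with $i\ge1$ is an admissible horizon. Since
$$(1-\nu)^{2^r-1}(1-2\nu)\ge1-(2^r+1)\nu\ge1-\epsilon/8,$$
we have $2T_{2^r}\le(\log N)^{1+\epsilon}$ for large $N$.

Apply Proposition 4.1 and Theorem 5.3 with a union bound over $O(\log N)$ horizons. With probability at least $1-1/N$, the initialization lies in $\mathcal G_{T_i}\setminus\mathcal S_{T_i}$ for every $1\le i\le2^r$, and in $\mathcal G_T$ for every horizon of the form $T=2^{-j}N^{1/30}\ge\log N$.

The $2^r+1$ values $\ell(T_0)\ge\dots\ge\ell(T_{2^r})$ belong to a set with at most $2^r$ elements, so two consecutive values agree. The trajectory is not stalled, so their common value is $L_k^*$. Hence $\Delta_t=L(t)-L_k^*$ for all $t\ge T_{2^r}$.

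For $t$ in the stated range, choose one of the dyadic horizons with $T\in[t,2t]$. Monotonicity of the loss and (5) give
$$\frac t2\big(L(t)-L_k^*\big)\le\int_{t/2}^t\Delta_s\,ds\le(2t)^{\nu/100}\le\frac{t^\epsilon}2 .\qquad\square$$

Parts (ii) and (iii) hold on all of $\mathcal G$ and are proved in Appendix B.1.

## 6 Conclusion

We proved that plain gradient flow trains a finite-width MLP with symmetric linear attention to the global optimum, after a plateau that is nearly logarithmic in the width. The initialization takes over the roles that earlier work gave to changes in the algorithm. Its signature replaces fast attention, its saturated neurons replace birth–death, and its randomness replaces perturbations.

The result has limits. It concerns the population loss in continuous time, and we do not quantify the minimum width. The admissible tail exponent is small. For continuous inputs we cover Sobolev features and not the whole Barron space. The worst-case guarantee relies on saturated neurons, so it does not establish an advantage over kernel methods. Nonsymmetric attention, unnormalized features at finite prompt length, and equality in Theorem 2.2(iii) in the limit remain open.

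## A Proofs for Section 2

**The finite-prompt loss.** The target has second moment $\operatorname{tr}K$, and its correlation with $\hat y$ is $\operatorname{tr}(K\kappa)$. In the expansion of $n^2\,\mathbb E\hat y^2$, each of the $n(n-1)$ off-diagonal terms equals $\operatorname{tr}(\kappa^*K\kappa)$. Each of the $n$ diagonal terms equals $\bar\sigma^2\|\kappa\|^2$. This gives (1).

**Proof of Lemma 2.1.** Since $A\,\omega(K)=K$, completing the square gives
$$\Phi(\kappa)=L_r^*+\tfrac12\|A^{1/2}(\kappa-\omega(K))\|^2 .$$
Let $Q$ project onto the span of the $h_i$, and put $Q_i=\|Q\phi_i\|^2\in[0,1]$. Then $\sum_iQ_i\le p=k\wedge r$. Since $\kappa(I-Q)=0$, the squared norm above is at least
$$\|A^{1/2}\omega(K)(I-Q)\|^2=\sum_i\mu_i(1-Q_i).$$
The $\mu_i$ are nonincreasing, so
$$2(L-L_k^*)\ge\sum_{i\le p}\mu_i(1-Q_i)-\sum_{i>p}\mu_iQ_i\ge(\mu_p-\mu_{p+1})\sum_{i\le p}(1-Q_i)\ge0 .$$
Here $1-Q_i$ is the squared distance from $\phi_i$ to the span. The value $L_k^*$ is attained with $W=I$, $h_i=\omega(\lambda_i)^{1/2}\phi_i$ for $i\le p$, and $h_i=0$ otherwise. $\square$

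## B Proofs for Section 3

### B.1 Inertia and the Initial Plateau

**Proof of Proposition 3.1.** By (2),
$$\dot M=g^*H+H^*g=2\,(WH^*GH+H^*GHW)=\frac2\eta\,\frac{d}{dt}W^2 .$$
Hence $2W_t^2\succeq2W_0^2-\eta M_0$. If the right side is positive definite, no eigenvalue of $W_t$ can approach zero.

If $W$ has $p$ positive eigenvalues, then $\kappa=HWH^*$ has at most $p$. Split $\kappa=\kappa_+-\kappa_-$ into its positive and negative parts. Lemma 2.1, applied to $\kappa_+$, gives
$$\Phi(\kappa)=\Phi(\kappa_+)+\operatorname{tr}(K\kappa_-)+\tfrac12\operatorname{tr}(A\kappa_-^2)\ge\Phi(\kappa_+)\ge L_p^* .\qquad\square$$

**Proof of Theorem 2.2(ii) and (iii).** On $\mathcal G$, we have $2W_0^2-\eta M_0\succeq cI$, and $W_0$ has the signature of $\bar W$. Proposition 3.1 gives (iii).

As long as $\|z_t-z_0\|\le1$, both $m_t$ and $\|W_t\|$ are bounded. Then $\|H_t\|\le N^{-1/3}+C\|z_t-z_0\|$, and (2) gives $\|\dot z_t\|\le C\|H_t\|$. By Grönwall's inequality,
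$$\|z_t-z_0\|+\|H_t\|\le CN^{-1/3}e^{Ct}\le N^{-0.3}\qquad\text{for }t\le c\log N .$$
Since $L\ge\frac12\operatorname{tr}K-C\|H\|^2$ in this region, (ii) follows. $\square$

### B.2 Proof of Theorem 3.2

At $Y_*=\omega(K)^{1/2}O\in\mathcal Z$, we have $\kappa=\omega(K)P$ and $G=K(I-P)$. Thus $GY_*=0$ and
$$\Psi(Y_*)=\tfrac12\operatorname{tr}K-\tfrac12\operatorname{tr}(K\omega(K)P).$$
The last trace is the sum of the $\mu_i$ over a subset of size at most $k$, and every such subset occurs. This proves the claims about $\mathcal Z$ and $\mathcal C$.

**Part (i).** Write $U=Y+Z$ with $Y=\Pi U$. The four blocks of $UU^*$ are orthogonal, and $A=\beta I$ on $V^\perp$. Hence
$$q=q_2+q_4,\qquad q_2=\tfrac12\|(A+\beta I)^{1/2}YZ^*\|^2,\qquad q_4=\tfrac\beta2\|ZZ^*\|^2 .$$
It follows that $q\ge0$, $\|YZ^*\|+\|ZZ^*\|\le C\sqrt q$ and $\|Z\|\le Cq^{1/4}$. Differentiating gives
$$\Pi\nabla\Psi(U)=\nabla\Psi(Y)+(A+\beta I)YZ^*Z,$$
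$$(I-\Pi)\nabla\Psi(U)=ZY^*(A+\beta I)Y+2\beta ZZ^*Z .$$
The second line has norm at most $C\sqrt q$. By homogeneity in $Z$,
$$\langle\nabla\Psi(U),U\rangle=\langle\Pi\nabla\Psi(U),Y\rangle+2q_2+4q_4\ge2q-C\delta .$$

**Part (ii).** The formula for $\Pi\nabla\Psi(U)$ gives $\varepsilon:=\|\nabla\Psi(Y)\|\le\delta+Cq^{3/4}$. We claim that
$$\operatorname{dist}(Y,\mathcal Z)\le C\varepsilon.\tag{9}$$
Since $Y$ is bounded and $0\in\mathcal Z$, we may assume that $\varepsilon$ is smaller than any fixed constant.

Take a singular value decomposition $Y=\sum_j\sqrt{x_j}\,\psi_je_j^\top$, and complete the $\psi_j$ to an orthonormal basis of $V$ with $x_j=0$ for the added vectors. In this basis, the operator $G$ at $Y$ satisfies $\sqrt{x_j}\,|G_{ij}|\le\varepsilon$, and
$$G_{jj}=(\vartheta K_{jj}+\beta)\big(\omega(K_{jj})-x_j\big),\qquad G_{ij}=K_{ij}\Big(1-\vartheta\,\frac{x_i+x_j}2\Big)\quad(i\ne j).$$
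Note that $K_{jj}\in[\lambda_r,\lambda_1]$. Let $\mathcal J=\{j:x_j>\omega(\lambda_r)/2\}$. The diagonal entries give
$$\sqrt{x_j}\le C\varepsilon\quad(j\notin\mathcal J),\qquad |x_j-\omega(K_{jj})|\le C\varepsilon\quad(j\in\mathcal J).$$
Because $\beta>0$, we have $\vartheta\omega(\lambda_1)<1$, so $1-\vartheta(x_i+x_j)/2\ge c$. The off-diagonal entries then give $\|(K-K_{jj})\psi_j\|\le C\varepsilon$ for $j\in\mathcal J$.

Put $O'=\sum_{j\in\mathcal J}\psi_je_j^\top$ and $P'=O'O'^*$. Since $\omega^{1/2}$ is Lipschitz on $[\lambda_r,\lambda_1]$,
$$\|Y-\omega(K)^{1/2}O'\|\le C\varepsilon,\qquad \|KP'-P'K\|\le C\varepsilon .$$
So the blocks of $P'$ between distinct eigenspaces of $K$ have norm $O(\varepsilon)$. Delete these blocks and round the eigenvalues of the result to $\{0,1\}$. This gives a projection $P$ commuting with $K$, with $\|P-P'\|\le C\varepsilon$.

Let $O=PO'(O'^*PO')^{-1/2}$, with the inverse taken on the span of $\{e_j:j\in\mathcal J\}$. Then $OO^*=P$ and $\|O-O'\|\le C\varepsilon$. The point $Y_*=\omega(K)^{1/2}O$ proves (9).

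Since $Y_*$ is critical, $|\Psi(Y)-\Psi(Y_*)|\le C\varepsilon^2$. Part (ii) follows from $\Psi(U)=\Psi(Y)+q$, the bound on $\|Z\|$, and the boundedness of $\delta$ and $q$.

**Part (iii).** The function $q$ is nonnegative, even in $Z$, and zero at $Z=0$. So $\nabla^2\Psi(Y_*)$ preserves $V^k$ and is positive semidefinite on its orthogonal complement.

The maps $Y\mapsto RYQ$, with $R,Q$ orthogonal and $R$ commuting with $K$, preserve $\Psi$. They have finitely many orbits on $\mathcal Z$. Thus only finitely many negative eigenvalues occur, and all are at most $-c$.

It remains to find a negative direction. For $E\in V^k$ and $X=EY_*^*+Y_*E^*$,
$$\nabla^2\Psi(Y_*)[E,E]=-2\operatorname{tr}\big(E^*K(I-P)E\big)+\operatorname{tr}(XAX).$$
If $\operatorname{rank}P<k\wedge r$, take $E=\phi e^\top$ with unit vectors $\phi\in V\cap\ker P$ and $e\in\ker Y_*$. Then $X=0$ and the form is negative.

Otherwise, suboptimality gives unit eigenvectors $\psi\in\operatorname{ran}P$ and $\phi\in\ker P$ of $K$, with respective eigenvalues $\lambda<\lambda'$. Take $E=\phi\,(O^*\psi)^\top$. The form equals
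$$-2\lambda'+\omega(\lambda)(\vartheta\lambda+\vartheta\lambda'+2\beta)=-\big(2-\vartheta\omega(\lambda)\big)(\lambda'-\lambda)<0 .\qquad\square$$

## C Proofs for Section 4

We first record crude bounds for $z_0\in\mathcal G$. Proposition 3.1 gives
$$W_t\succeq cI,\qquad \|W_t\|^2\le C(1+m_t).\tag{10}$$
Since $L(t)\le L(0)\le C$ and $\beta>0$, both $\kappa_t$ and $U_t$ are bounded by constants. Theorem 3.2 therefore applies along the whole flow with fixed constants.

The identity $\dot L=-\|\dot z\|^2$ gives $\|z_t-z_0\|\le C\sqrt t$. Also $g=-\nabla\Psi(U)W^{1/2}$. By (2), for $t\le T$,
$$\|g_t\|\le T,\qquad \|a_j(t)\|\le2T^2,\qquad \|\dot w_j\|\le3T^3\sup_{x\in\operatorname{supp}\mathcal D}\sigma'(w_j^\top x).\tag{11}$$

### C.1 Proof of Proposition 4.1

For a unit vector $u$, write $\chi_u(x)=\mathbf 1\{u^\top x>0\}$.

**Case (A).** Let $|\psi|_*^2=\int\langle\psi,\chi_u\rangle^2\,du$, where $du$ is the uniform probability measure on $\mathbb S^{d-1}$. We prove (3) and (4) with $|\psi|_*$ in place of $[\psi]_t$ and a constant prefactor, and then compare the two norms.

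*Step 1: representing the features.* This is the classical ridge decomposition (Barron, 1993; Bach, 2017). For real $f\in H^{d/2}(\mathbb R^{d-1})$, we have $\hat f\in L^1$. Fourier inversion, with the normalization absorbed in $\hat f$, gives
$$f(\bar x)=\int_{\mathbb S^{d-2}}F_e(e^\top\bar x)\,de,\qquad F_e(b)=\operatorname{Re}\int_0^\infty \exp(i\rho b)\,\hat f(\rho e)\,\rho^{d-2}\,d\rho .$$
By Plancherel's theorem,
$$\iint|F_e'(b)|^2\,db\,de\le C\int\|\zeta\|^d\,|\hat f(\zeta)|^2\,d\zeta<\infty .$$
On the unit ball,
$$f(\bar x)=\text{const}+\int_{\mathbb S^{d-2}}\int_{-1}^1F_e'(b)\,\mathbf 1\{e^\top\bar x>b\}\,db\,de .$$
The constant can be represented with thresholds $b\in[-2,-1]$. For $b\in[-2,1]$, the change of variables $u=(e,-b)/\sqrt{1+b^2}$ has Jacobian bounded above and below. So each $f_i^\circ$ is an integral of the $\chi_u$ against a square-integrable coefficient. By Cauchy–Schwarz, $\|\Pi\psi\|\le C|\psi|_*$.

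*Step 2: interpolation.* The bounded density implies
$$\mathcal D\big(|u^\top x|\le\rho\big)\le C\rho\qquad\text{for all unit }u\text{ and }\rho>0.\tag{12}$$
Indeed, if the first $d-1$ coordinates of $u$ have norm at least $\frac14$, the event is a slab of width at most $8\rho$. Otherwise $|u^\top x|\ge\frac12$ everywhere.

Thus $\|\chi_u-\chi_{u'}\|\le C\|u-u'\|^{1/2}$. Averaging over a spherical cap of radius $\rho$ about $u$ gives
$$|\langle\psi,\chi_u\rangle|\le C\rho^{1/2}\|\psi\|+C\rho^{-(d-1)/2}|\psi|_* .$$
Because the last coordinate of $x$ is $1$, the function $\sigma_w=\int\sigma'(b)\,\mathbf 1\{w^\top x>b\}\,db$ is a mixture of the $\chi_u$. The same bound therefore holds for $\langle\psi,\sigma_w\rangle$.

*Step 3: saturated neurons.* Let $\mathcal R=\{j:\|w_j(0)\|\ge T^{15}\}$ and $u_j=w_j(0)/\|w_j(0)\|$. By Chernoff's bound,
$$|\mathcal R|\ge cNT^{-15\alpha}\ge N^{0.9}$$
except with probability $N^{-3}$. Given $\mathcal R$, the $u_j$ are i.i.d. uniform. The operators $\chi_u\otimes\chi_u$ have Hilbert–Schmidt norm at most $1$, so their empirical mean over $\mathcal R$ has expected error at most $|\mathcal R|^{-1/2}$. By McDiarmid's inequality, the error is at most $N^{-1/3}\le T^{-10}$ except with probability $N^{-3}$.

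By (11), each $w_j$ moves at most $CT^4$ before time $T$. If $j\in\mathcal R$ and $|u_j^\top x|>T^{-10}$, then $w_j(t)^\top x$ keeps its sign and has modulus at least $T^5/2$. With (12), this gives $\|\sigma_{w_j(t)}-\chi_{u_j}\|\le CT^{-5}$. Hence
$$|\psi|_*^2\le\frac1{|\mathcal R|}\sum_{j\in\mathcal R}\langle\psi,\chi_{u_j}\rangle^2+T^{-10}\|\psi\|^2\le CT^{15\alpha}\|S_t^*\psi\|^2+CT^{-10}\|\psi\|^2 .$$
Steps 1 and 2 now give (3) and (4).

**Case (B).** Choose a direction on which the points $\bar x$ have distinct projections. Place a threshold below the smallest projection and one between each consecutive pair. This gives unit vectors $u_1,\dots,u_{|\mathscr X|}$ such that the $\chi_{u_i}$ form a basis of $\mathcal H$ and $\rho_0:=\min_{i,x}|u_i^\top x|>0$. Set
$$C_{\mathscr X}=25/\rho_0^2,\qquad R=5\sqrt{\log T}/\rho_0 .$$

A neuron starts within distance $1$ of $Ru_i$ with probability at least $ce^{-R^2/\tau^2}\ge cT^{-\alpha}$. By Chernoff's bound, except with probability $N^{-3}$, each of these balls contains at least $cNT^{-\alpha}$ neurons.

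Within distance $2$ of $Ru_i$, the number $w^\top x$ has the sign of $u_i^\top x$ and modulus at least $4\sqrt{\log T}$. There $\sigma'(w^\top x)\le T^{-8}$ and $|\sigma_w-\chi_{u_i}|\le T^{-8}$. By (11), these neurons cannot leave the larger ball before time $T$. Therefore
$$\|\psi\|^2\le C\sum_i\langle\psi,\chi_{u_i}\rangle^2\le CT^\alpha\|S_t^*\psi\|^2+CT^{-16}\|\psi\|^2 .$$
So $\|\psi\|\le CT^{\alpha/2}\|S_t^*\psi\|$, which implies (3) and (4). $\square$

### C.2 Proof of Proposition 4.2

Let $\mathsf{len}=\int_0^T\|\dot z_t\|\,dt$. Apply (3) to the columns of $g_t$. By (2), (10) and (11),
$$\delta_t\le C\|\Pi g_t\|\lesssim\|\dot z_t\|+T^{-4}.\tag{13}$$
Thus $\int_0^T\delta_t\,dt\lesssim1+\mathsf{len}$. By Theorem 3.2(i),
$$\dot m=2\langle g,H\rangle=-2\langle\nabla\Psi(U),U\rangle\le C\delta-4q.\tag{14}$$
Integrate (14), use $m\ge0$, and apply Theorem 3.2(ii). This gives
$$\sup_{t\le T}m_t+\int_0^T(q_t+\Delta_t)\,dt\lesssim1+\mathsf{len}.$$

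We close this estimate with a variant of Łojasiewicz's length argument. By Cauchy–Schwarz,
$$\mathsf{len}^2\le\int_0^T\frac{-\dot L(t)}{\Delta_t+1/T}\,dt\cdot\int_0^T(\Delta_t+1/T)\,dt .$$
Since $\mathcal C$ is finite, the first factor is
$$\int_{L(T)}^{L(0)}\frac{dy}{\operatorname{dist}(y,\mathcal C)+1/T}\le C\log T .$$
Hence $\mathsf{len}^2\lesssim1+\mathsf{len}$, so $\mathsf{len}\lesssim1$. Together with (10), this proves (5).

For $t\ge1$, Theorem 3.2(i) and Cauchy–Schwarz give
$$\int_0^t\|\nabla\Psi(U_s)\|\,ds\le\int_0^t(\delta_s+C\sqrt{q_s})\,ds\lesssim\sqrt t .$$
The same bound holds for $\int_0^t\|g_s\|\,ds$. Apply (4) to the columns of $g_s$ and integrate:
$$\int_0^t\|\dot a_j\|\,ds\lesssim\rho^{1/2}\sqrt t+\rho^{-(d-1)/2}\int_0^t\big(\|\dot z_s\|+T^{-4}\big)\,ds .$$
The last integral is $\lesssim1$. Choosing $\rho=t^{-1/d}$ proves (6). $\square$

## D Proofs for Section 5

### D.1 Derivative Bounds

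Consider the convex set of parameters with $W\succeq cI$, $m+\|W\|\lesssim1$ and $1+\max_j\|a_j\|\le\bar a$. Differentiate $H=\frac1N\sum_j\sigma_{w_j}a_j^\top$ term by term. Cauchy–Schwarz gives $\|H\|+\|DH\|\le C(1+\sqrt m)$ and $\|D^2H\|\le C\bar a$. Each neuron's component of a unit tangent vector has norm at most $\sqrt N$, so $\|D^3H\|\le C\bar a\sqrt N$. The matrix square root has bounded derivatives on $\{W\succeq cI\}$. Hence
$$\|DU\|\lesssim1,\qquad \|D^2U\|\lesssim\bar a,\qquad \|D^3U\|\lesssim\bar a\sqrt N.\tag{15}$$

By Proposition 4.2, these bounds hold up to time $T$ along trajectories from $\mathcal G_T$, on segments joining two such trajectories, and within distance $1/N$ of them. Since $\Psi$ is a polynomial of degree four, in these regions
$$\|\nabla^2L\|\lesssim1+\bar a\|\nabla\Psi\|,\qquad \|DB\|\lesssim\bar a,\qquad \|DB\|+\|\nabla^3L\|\le N.\tag{16}$$
The last bound uses $\bar a\le T\le N^{1/30}$.

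### D.2 Proof of Proposition 5.1

**Output weights.** For $t\ge T^{1-\nu}$, we have $\sqrt{\log N}\le T^{1/2-\nu}\le T^{-\nu/2}t^{1/2}$. Also $t^{-1/(2d)}\le T^{-\nu/2}$, because $\nu\le1/(d+1)$. The bound on $\bar a_t$ follows from (6).

**Gradient.** Let $\ell$ be the constant value of $\ell(\cdot)$ on $[T^{1-\nu},T]$, so that $\Delta_s=|L(s)-\ell|$ there. Let $t\in[t_1,T/2]$. If $L(t)\ge\ell$, then $\Delta_s\ge\Delta_t$ on $[t/2,t]$. Otherwise $\Delta_s\ge\Delta_t$ on $[t,2t]$. In both cases (5) gives
$$|L(t)-\ell|\lesssim1/t .$$

Now fix $t\in[t_1,t_2]$. Then $\int_t^{t+1}\|\dot z_s\|^2ds=L(t)-L(t+1)\lesssim1/t$. So there is $s\in[t,t+1]$ with
$$\|\dot z_s\|+\|U_s-U_t\|\lesssim t^{-1/2}.$$
By (13), $\delta_s\lesssim t^{-1/2}$. Since $|\dot m|\le2\sqrt m\,\|\dot z\|$, inequality (14) gives $q_s\lesssim t^{-1/2}$.

Let $Y_*$ be the point that Theorem 3.2(ii) assigns to $U_s$. Both $\Psi(Y_*)$ and $\ell$ lie in the finite set $\mathcal C$ and are within $o(1)$ of $L(s)$. Hence $\Psi(Y_*)=\ell$, and
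$$q_s\le|L(s)-\ell|+C\delta_s^2+Cq_s^{3/2}.$$
The last term can be absorbed because $q_s=o(1)$. This improves the bound to $q_s\lesssim1/t$. Apply Theorem 3.2(i) and (ii) at time $s$, and transfer the results to time $t$:
$$\|\nabla\Psi(U_t)\|\lesssim t^{-1/2},\qquad \|U_t-Y_*\|\lesssim t^{-1/4}\le T^{-\nu/2}.\tag{17}$$
The final inequality uses $\nu\le\frac13$. Since $\dot z=-J^*\nabla\Psi$, this proves (8).

**Spectrum.** Let $\mathcal E\subset V^k$ be the negative spectral subspace of $\nabla^2\Psi(Y_*)$, and let $\iota=\dim\mathcal E\ge1$. Put $B^0=J_t^*\nabla^2\Psi(Y_*)J_t$. Its quadratic form is nonnegative on $\{\zeta:J_t\zeta\perp\mathcal E\}$, so it has at most $\iota$ negative eigenvalues.

By (3), the linear functional $(S_t^*\psi,T^{-5}\psi)\mapsto\langle\psi,\phi_i\rangle$ has norm at most $T^{8\alpha}$ for the sum norm. The Hahn–Banach theorem gives $b_i\in\mathbb R^N$ with
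$$\|b_i\|\le T^{8\alpha},\qquad \|S_tb_i-\phi_i\|\le T^{8\alpha-5}.$$
For $E=\sum_i\phi_ic_i^\top\in V^k$, let $\zeta_E$ be the tangent vector that changes $a_j$ by $\sum_ib_{ij}W_t^{-1/2}c_i$ and fixes all other parameters. Then
$$\|\zeta_E\|\le CT^{8\alpha}\|E\|,\qquad \|J_t\zeta_E-E\|\le T^{-4}\|E\|.$$
The map $E\mapsto\zeta_E$ is linear and injective. For $E\in\mathcal E$, Theorem 3.2(iii) gives
$$\langle\zeta_E,B^0\zeta_E\rangle\le-c\|E\|^2\le-4\Lambda\|\zeta_E\|^2 .$$
By the min–max principle, $B^0$ has exactly $\iota$ negative eigenvalues, and all are at most $-4\Lambda$. Finally, (17) gives $\|B_t-B^0\|\lesssim T^{-\nu/2}$, so $\|B_t-B^0\|<\Lambda$. Weyl's inequality completes the proof. $\square$

### D.3 Proof of Proposition 5.2

Let $[t_1,t_*]\subset[t_1,t_2]$ be the maximal interval on which $\|\xi_t\|\le T^{\nu/4}t^{-1/2}$. This inequality is strict at $t_1$. By uniqueness of solutions, $\xi_t$ never vanishes.

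With primes denoting the second trajectory, we have $\dot\xi=-B_t\xi+e$, where
$$e=-J^*\big[\nabla\Psi(U')-\nabla\Psi(U)-\nabla^2\Psi(U)J\xi\big]-(J'-J)^*\nabla\Psi(U').$$
Apply Taylor's formula with (15), and use (8) for both trajectories. On $[t_1,t_*]$,
$$\|e\|\lesssim(\bar a_t+\bar a_t')\big(\|\xi\|+t^{-1/2}\big)\|\xi\|\lesssim T^{-\nu/4}\|\xi\| .$$
Likewise, (8) and (16) give $\|\dot B_t\|\lesssim\bar a_t\|\dot z_t\|\lesssim T^{-\nu/2}$.

Let $u=\xi/\|\xi\|$ and $R=\langle u,B_tu\rangle$. Then
$$\begin{aligned}\dot R&=\langle u,\dot B_tu\rangle-2\|(B_t-R)u\|^2+\frac{2\langle(B_t-R)u,e\rangle}{\|\xi\|}\\&\le\|\dot B_t\|+\frac{\|e\|^2}{\|\xi\|^2}-\|(B_t-R)u\|^2 .\end{aligned}$$
If $R=-2\Lambda$, the spectral gap gives $\|(B_t-R)u\|\ge\Lambda$. The first two terms are $\lesssim T^{-\nu/2}$, so their sum is less than $\Lambda^2$, and $\dot R<0$. Thus $R\le-2\Lambda$ throughout $[t_1,t_*]$.

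Since also $\|e\|\le\Lambda\|\xi\|$, we obtain
$$\Lambda\|\xi_t\|\le\frac d{dt}\|\xi_t\|\le\|\dot z_t\|+\|\dot z_t'\|\lesssim t^{-1/2}.$$
Hence $\|\xi_t\|\lesssim t^{-1/2}$, which is strictly within the bound defining $t_*$. Therefore $t_*=t_2$. Integrating the left inequality gives
$$\|\xi_{t_1}\|\,e^{\Lambda(t_2-t_1)}\le\|\xi_{t_2}\|\le1,$$
and $t_2-t_1\ge T/8$. $\square$

### D.4 Proof of Theorem 5.3

Put $\Gamma=T^{1-\nu/2}$. Then $\log N=o(\Gamma)$ and $\Gamma=o(\Lambda T)$. The set $\mathcal S_T$ is Borel, because the flow depends continuously on its initial point.

**Step 1: the flow is almost affine on small balls.** Fix $\bar z_0\in\mathcal S_T$, with trajectory $\bar z_t$. By (6), (8) and (16),
$$\int_0^{t_1}\|\nabla^2L(\bar z_t)\|\,dt\lesssim t_1+\bar a_{t_1}\sqrt{t_1}\lesssim T^{1-\nu}.$$
So this integral is at most $\Gamma-1$. Let $F$ be the derivative of the time-$t_1$ flow map at $\bar z_0$. Then $\|F\|,\|F^{-1}\|\le e^\Gamma$.

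Suppose that $\|z_0-\bar z_0\|\le e^{-6\Gamma}$. As long as $\|z_t-\bar z_t\|\le e^{-4\Gamma}$, the Hessian on the segment joining them is within $Ne^{-4\Gamma}\le1/T$ of $\nabla^2L(\bar z_t)$. Grönwall's inequality therefore gives $\|z_t-\bar z_t\|\le e^{-5\Gamma}$ for all $t\le t_1$.

Let $z_0,z_0'$ both lie in this initial ball. Their difference $\xi_t$ solves a linear equation whose coefficient is within $Ne^{-5\Gamma}$ of $-\nabla^2L(\bar z_t)$. By Duhamel's formula,
$$\|\xi_{t_1}-F\xi_0\|\le TNe^{-3\Gamma}\|\xi_0\|\le e^{-2\Gamma}\|\xi_0\|\le e^{-\Gamma}\|F\xi_0\|.\tag{18}$$

**Step 2: the stalled set is thin in one direction.** Choose a unit vector $v$ such that $Fv$ is an eigenvector of $B(\bar z_{t_1})$ with eigenvalue below $-3\Lambda$. Let $z_0,z_0'\in\mathcal S_T$ be distinct points of the ball whose difference is parallel to $v$.

By (16), $\|B(z_{t_1})-B(\bar z_{t_1})\|\le Ne^{-5\Gamma}$. Together with (18) and $\|B\|\lesssim1$, this shows that the Rayleigh quotient of $\xi_{t_1}$ for $B(z_{t_1})$ is at most $-2\Lambda$. Also $\|\xi_{t_1}\|\le2e^{-5\Gamma}\le1/T$. Proposition 5.2 and (18) give
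$$\|z_0'-z_0\|\le2e^{\Gamma-\Lambda T/8}.\tag{19}$$

**Step 3: volume.** Let $\mathsf n=O(N)$ be the dimension of parameter space. In the natural orthonormal coordinates, tile it with cubes of side $\rho=e^{-6\Gamma}/\sqrt{\mathsf n}$. In each cube that meets $\mathcal S_T$, choose a point $\bar z_0\in\mathcal S_T$ and the corresponding direction $v$. The cube lies in the ball of Step 1.

The projection of the cube along $v$ has volume $\|v\|_1\rho^{\mathsf n-1}\le\sqrt{\mathsf n}\,\rho^{\mathsf n-1}$. By (19) and Fubini's theorem, the fraction of the cube occupied by $\mathcal S_T$ is at most
$$2\,\mathsf n\,e^{7\Gamma-\Lambda T/8}\le e^{-\Gamma}.$$

**Step 4: probability.** By Markov's inequality, $\min_j\tau_j\ge N^{-2}$ except with probability $CN^{-3}$. Condition on such scales. In our coordinates, $z_0$ is then Gaussian with independent entries, each of standard deviation at least $N^{-3}$.

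Its standardized version $y$ satisfies $\|y\|\le N$ except with probability $e^{-N}$. Across a cube, $y$ varies by at most $N^3e^{-6\Gamma}$. So on every cube that meets $\{\|y\|\le N\}$, the density varies by a factor of at most $2$. Summing over cubes gives
$$\mathbb P(\mathcal S_T)\le2e^{-\Gamma}+e^{-N}+CN^{-3}\le N^{-2}.\qquad\square$$
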